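# EXACT MINIMAX RISK IN ADDITIVE COEFFICIENT MODELS VIA POLYNOMIAL SPLINE

Claude

*Autonomous unpublished manuscript*

*Abstract:* The asymptotic minimax mean square risk in the additive coefficient model is determined with its exact constant, for the regression function and for each component. The components may have different Sobolev smoothness. The constant is the value of a matrix variational problem. Necessary and sufficient conditions are given for it to equal either of two explicit Pinsker constants, and otherwise it lies strictly between them. One estimator, built from polynomial spline fits, attains all the constants simultaneously without knowing the smoothness, the design or the variance function. The data may be geometrically mixing, the errors need only two moments, and the optimal rates require no moments of the linear regressors.

*Key words and phrases:* Adaptive estimation, heteroscedasticity, parallel sum, Pinsker constant, spline approximation, strong mixing.

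## 1. Introduction

Structured nonparametric models are attractive because they can be estimated at univariate rates. A rate, however, does not tell how much accuracy is lost to correlated regressors, to heteroscedasticity or to the other unknown functions. For that one needs the exact asymptotic minimax risk.

This paper concerns the additive coefficient model

$$m(X,T)=\sum_{l=1}^{d_1}\Big\{\alpha_{l0}+\sum_{s=1}^{d_2}\alpha_{ls}(X_s)\Big\}T_l. \tag{1.1}$$

Theorem 1 of Xue and Yang (2006) shows that least squares splines estimate $m$ and its components with $L_2$ error $O_p(n^{-r/(2r+1)})$. All components there have $r$ continuous derivatives, the knots are chosen using $r$, and $T$ has moments of high order.

Liu and Yang (2010) later proved oracle efficiency of spline-backfitted kernel estimators, and Lee, Mammen and Park (2012) treated more general varying coefficient structures. For varying coefficient models with unequal smoothness, optimal rates were obtained by Fan and Zhang (1999) and Klopp and Pensky (2015). These results give rates, or compare an estimator with a particular infeasible smoother. They do not identify the least possible risk.

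Exact constants originate with Pinsker (1980). For additive models, that is, $d_1=1$ and $T\equiv1$, Horowitz, Klemelä and Mammen (2006) found the constant for one component. Efromovich (2013) attained it adaptively under heteroscedasticity, with independent data, four error moments and a design density that is known or smooth. Matsuda (2022) treated vector-valued signals in Gaussian white noise with identity covariance, a common smoothness, and one ellipsoid whose matrix is that of the loss.

In (1.1) the functions $\alpha_{1s},\ldots,\alpha_{d_1s}$ are confounded through an information matrix that varies with $x_s$, and each has its own smoothness constraint. We find the exact minimax risk in this setting and attain it adaptively. To our knowledge the constant is new even for independent data and $d_2=1$. It shows that functions of other tuning variables, and smoother functions of the same variable, cost nothing. Rougher functions inflate the variance in full. Equally smooth functions inflate it in full only above an explicit threshold on their size.

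Several tools are borrowed. Resmoothing an undersmoothed fit is used by Horowitz, Klemelä and Mammen (2006). Blockwise shrinkage is due to Efromovich and Pinsker (1984), and Matsuda (2022) uses a matrix form of it. Learning a linear combination on a reserved subsample is linear aggregation (Nemirovski (2000), Rigollet and Tsybakov (2007)). We also use polynomial-trigonometric expansions (Eubank and Speckman (1990)), self-weighting (Ling (2005)) and localized priors (Golubev and Nussbaum (1990)).

Section 2 describes the model and defines the constant. Section 3 gives the estimators and the main results, and Section 4 works out two examples. The Appendix contains the assumptions and the proofs of the theorems.

## 2. The Model

We observe $Y_i=m(X_i,T_i)+\xi_i$, $1\le i\le n$, from a strictly stationary process, with $X_i\in[0,1]^{d_2}$ and $T_i\in R^{d_1}$. The errors are martingale differences with conditional variance at most $\sigma^2(X_i,T_i)$, so lagged responses may serve as predictors. Write $\alpha_s=(\alpha_{1s},\ldots,\alpha_{d_1s})^\top$ for $0\le s\le d_2$. For $s\ge1$ we impose $E\alpha_s(X_s)=0$. The Euclidean norm is $|\cdot|$. The symbol $\|\cdot\|$ denotes the Lebesgue $L_2$ norm of a function or the operator norm of a matrix.

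Let $\mathcal H$ be the Hilbert space of $g=(g_0,\ldots,g_{d_2})$ with $g_0\in R^{d_1}$, $g_s\in L_2([0,1];R^{d_1})$ and $\int g_s=0$, normed by $\|g\|^2=|g_0|^2+\sum_{s\ge1}\|g_s\|^2$. Put

$$m_g(x,t)=t^\top\Big\{g_0+\sum_{s\ge1}g_s(x_s)\Big\},\qquad \bar T=T/(1+|T|^2)^{1/2}.$$

**Lemma 1.** *Under* (A1) *and* (A2) *in the Appendix,* $c_1c_3\|g\|^2\le Em_g^2(X,\bar T)\le c_2\|g\|^2$ *for all* $g\in\mathcal H$.

**Proof.** Condition on $X$ and use $c_3I\preceq E(\bar T\bar T^\top|X)\preceq I$. Then apply the density bounds and the identity $\int|g_0+\sum_s g_s(x_s)|^2dx=\|g\|^2$. ∎

Thus $m=m_a$ for a unique $a\in\mathcal H$. With $\kappa_s=Ea_s(X_s)$, one has $\alpha_s=a_s-\kappa_s$ and $\alpha_0=a_0+\sum_s\kappa_s$.

Fix integers $r_{ls}\ge1$ and positive numbers $Q_0$ and $Q_{ls}$. Let $\mathcal C$ be the class of laws of the process that satisfy (A1)–(A4), with fixed constants and a fixed function $\sigma$, and for which

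$$\|\alpha_{ls}^{(r_{ls})}\|^2\le Q_{ls}\ \text{ for all } l,s,\qquad |\alpha_0|^2+\sum_{s\ge1}\|\alpha_s\|^2\le Q_0. \tag{2.1}$$

Derivatives are weak derivatives, and no boundary conditions are imposed.

The constant depends on the design. Fix a law $\mu$ of $(X,T)$ satisfying (A1) and (A2), and any nonnegative sequence $\delta_n\to0$. Let $\mathcal C_n$ consist of the members of $\mathcal C$ whose law of $(X,T)$ is within $\delta_n$ of $\mu$ in total variation. Taking $\delta_n>0$ lets the design move with the coefficients, as it does in an autoregression. With $f_s$ the density of $X_s$ under $\mu$, define

$$\mathcal I_s(x)=f_s(x)E_\mu\{TT^\top/\sigma^2(X,T)\mid X_s=x\},\qquad \Sigma_s(x)=\mathcal I_s(x)^{-1}.$$

Under (A5), $\mathcal I_s$ is integrable. Also $\mathcal I_s\succeq(c_1c_3/c_5)I$, so $\Sigma_s$ is bounded.

For $S\succeq0$ and $\Sigma\succ0$, the parallel sum (Anderson and Duffin (1969)) is

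$$S:\Sigma=S^{1/2}(I+S^{1/2}\Sigma^{-1}S^{1/2})^{-1}S^{1/2}=\min_\Lambda\{(I-\Lambda)S(I-\Lambda)^\top+\Lambda\Sigma\Lambda^\top\}. \tag{2.2}$$

The minimum is in the semidefinite order and is attained at $\Lambda=S(S+\Sigma)^{-1}$. Hence $S:\Sigma$ is increasing in each argument, jointly homogeneous of degree one, and dominated by both $S$ and $\Sigma$.

Let $r\ge1$ be an integer. Call a continuous matrix function $W(x)\succeq0$ *admissible* for $(s,r)$ if $W_{ll}\equiv0$ whenever $r_{ls}<r$, and put $\|g\|_W^2=\int g^\top Wg$. Call a measurable matrix function $S(x,u)\succeq0$ on $[0,1]\times(0,\infty)$ *feasible* if

$$S_{ll}\equiv0\ \text{ when } r_{ls}>r,\qquad \iint(\pi u)^{2r}S_{ll}\,du\,dx\le Q_{ls}\ \text{ when } r_{ls}=r. \tag{2.3}$$

Coordinates with $r_{ls}<r$ are unrestricted. The constant of this paper is

$$\mathcal P_s(r,W)=\sup_{S\text{ feasible}}\int_0^1\!\!\int_0^\infty \operatorname{tr}\big[W(x)\{S(x,u):\Sigma_s(x)\}\big]\,du\,dx. \tag{2.4}$$

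It is finite for admissible $W$, as one sees from $S:\Sigma_s\preceq\Sigma_s$ for $u\le1$ and $S:\Sigma_s\preceq S$ for $u>1$.

## 3. Polynomial Spline Estimation

### 3.1. The estimators

Take splines of any fixed degree on $N$ equal subintervals, where

$$N=o(n^{1/2}\log^{-3}n),\qquad \log N/\log n\to1/2.$$

Let $\mathcal V\subset\mathcal H$ be the subspace whose function coordinates are such splines. Put $n'=\lfloor n/\log n\rfloor$, $B_1=\{1,\ldots,n-2n'\}$ and $B_2=\{n-n'+1,\ldots,n\}$.

Let $w_1\equiv1,w_2,\ldots$ enumerate the functions on $[0,1]^{d_2}\times[-1,1]^{d_1}$ that take positive rational values and are constant on the cells of some dyadic grid. For a weight $w$ and a block $B$, the spline fit is

$$\operatorname*{argmin}_{g\in\mathcal V}\sum_{i\in B}\frac{w(X_i,\bar T_i)}{1+|T_i|^2}\{Y_i-m_g(X_i,T_i)\}^2. \tag{3.1}$$

It is set to zero if the minimizer is not unique or has norm above $n$. Denote by $\tilde a^{(k)}$ the fit with $(w_k,B_1)$, and by $\check a$ the fit with $(w_1,B_2)$.

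The fits $\tilde a^{(k)}$ are used to learn a small approximation space. For $K$ a power of two, divide $[0,1]$ into $K$ equal cells $J$. Consider the orthonormal functions

$$\phi(x)=\sqrt{2K}\cos(2\pi K\nu x)1_J(x)\quad\text{and}\quad\phi(x)=\sqrt{2K}\sin(2\pi K\nu x)1_J(x),\qquad \nu=\nu_\phi=1,2,\ldots.$$

A *tile* $\tau$ is the set of all $\phi$ with a given cell and with $(1+1/K)^j\le\nu_\phi<(1+1/K)^{j+1}$, for a given integer $j\ge0$. Empty tiles are ignored. Let $P_\tau$ be the orthogonal projection onto the span of $\tau$. Note that $\sum_{\phi\in\tau}\phi^2=K|\tau|1_J$.

**Lemma 2.** *If* $g^{(r)}\in L_2[0,1]$, *there is a function* $\psi$, *polynomial of degree at most* $r$ *on each cell, such that* $g-\psi=\sum_\phi\theta_\phi\phi$ *and* $\sum_\phi(2\pi K\nu_\phi)^{2r}\theta_\phi^2\le\|g^{(r)}\|^2$.

**Proof.** On each cell choose $\psi$ so that $(g-\psi)^{(j)}$ has integral zero for $0\le j\le r$. This is a triangular linear system. The derivatives of $g-\psi$ of order below $r$ then agree at the two ends of the cell, so its Fourier series can be differentiated $r$ times in $L_2$. Since $(g-\psi)^{(r)}$ is $g^{(r)}$ minus its cell mean, Parseval's identity gives the bound. ∎

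Let $U_s$ be the span of the functions

$$1_{J'}\psi,\qquad 1_{J'}P_\tau\psi,\qquad 1_{J'}P_\tau\tilde a^{(k)}_{ls}.$$

Here $l\le d_1$ and $k,K\le\log n$. The function $\psi$ is any piecewise polynomial of degree at most $K$ on the $K$ cells, $\tau$ is any tile with $(1+1/K)^j\le n$, and $J'$ is any dyadic interval of length at least $1/\log n$. There are $O(\log^3n)$ tiles, so $\dim U_s=O(\log^5n)$.

With $P_{U_s}$ the orthogonal projection onto $U_s$, applied to each coordinate, the estimators are

$$\hat\kappa_s=\frac1{n'}\sum_{i\in B_2}\check a_s(X_{is}),\qquad \hat\alpha_s=P_{U_s}\check a_s-\hat\kappa_s,\qquad \hat\alpha_0=\check a_0+\sum_{s\ge1}\hat\kappa_s. \tag{3.2}$$

Substitution in (1.1) gives $\hat m$. None of $r_{ls}$, $Q_{ls}$, $\mu$, $\sigma$ or $W$ enters (3.2). The construction is designed for asymptotic optimality, and we make no claim about small samples.

**Theorem 1.** *For every* $l$ *and* $s$,

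$$\sup_{\mathcal C}E\|\hat\alpha_{ls}-\alpha_{ls}\|^2=O\big(n^{-2r_{ls}/(2r_{ls}+1)}\big),\qquad \sup_{\mathcal C}E|\hat\alpha_0-\alpha_0|^2\le n^{-1+o(1)}.$$

*Under any single law in* $\mathcal C$, *the first risk is* $o(n^{-2r_{ls}/(2r_{ls}+1)})$.

Each component is thus estimated at its own rate. In the setting of Xue and Yang (2006), both errors in their Theorem 1 become $o_p(n^{-r/(2r+1)})$ when (3.2) is used. The next result shows exactly how far a uniform improvement can go.

### 3.2. Exact minimax risk

**Theorem 2.** *Suppose that* (A5) *holds. All infima below are over all estimators.*

(i) *For every* $s$, *every integer* $r\ge1$ *and every admissible* $W$,

$$\lim_{n\to\infty}n^{\frac{2r}{2r+1}}\inf_{\alpha^*}\sup_{\mathcal C_n}E\|\alpha^*-\alpha_s\|_W^2=\lim_{n\to\infty}n^{\frac{2r}{2r+1}}\sup_{\mathcal C_n}E\|\hat\alpha_s-\alpha_s\|_W^2=\mathcal P_s(r,W).$$

(ii) *Suppose also that* $E_\mu(|T|^2|X)$ *is bounded and that each* $M_s(x)=f_s(x)E_\mu(TT^\top|X_s=x)$ *is continuous. With* $r=\min_{l,s}r_{ls}$,

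$$\lim_{n\to\infty}n^{\frac{2r}{2r+1}}\inf_{m^*}\sup_{\mathcal C_n}E\|m^*-m\|_{L_2(\mu)}^2=\lim_{n\to\infty}n^{\frac{2r}{2r+1}}\sup_{\mathcal C_n}E\|\hat m-m\|_{L_2(\mu)}^2=\sum_{s=1}^{d_2}\mathcal P_s(r,M_s).$$

The lower bounds already hold for independent observations with Gaussian errors and known $\mu$ and $\sigma$. In (i) the functions of the other tuning variables may be known as well.

### 3.3. Comparison with Pinsker's formula

Consider one component. Let $r=r_{ls}$ and $W=\omega e_le_l^\top$, where $e_l$ is the $l$th unit vector and $\omega$ is positive and continuous. The choice $\omega=f_s$ gives the norm of Xue and Yang (2006). Pinsker's constant for a scalar signal with local noise level $v(x)$ is

$$\Phi(v)=\{(2r+1)Q_{ls}\}^{\frac1{2r+1}}\Big\{\frac{r}{\pi(r+1)}\int_0^1\omega^{1+\frac1{2r}}v\Big\}^{\frac{2r}{2r+1}}.$$

Let $R=\{k:r_{ks}\le r\}$, and let $V(x)$ be the inverse of the $R\times R$ submatrix of $\mathcal I_s(x)$.

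**Theorem 3.** *Under* (A5), $\ \Phi(1/\mathcal I_{s,ll})\le\mathcal P_s(r,\omega e_le_l^\top)\le\Phi(V_{ll})$.

(i) *Equality holds on the left if and only if* $\mathcal I_{s,lk}=0$ *a.e. for every* $k\in R\setminus\{l\}$.

(ii) *Equality holds on the right if and only if, for every* $k\ne l$ *with* $r_{ks}=r$,

$$Q_{ks}\int\omega^{1+\frac1{2r}}V_{ll}\ \ge\ Q_{ls}\int\omega^{1+\frac1{2r}}V_{lk}^2/V_{ll}. \tag{3.3}$$

The left-hand value is the constant of an oracle who knows all the other component functions. Condition (3.3) is vacuous when no other function of $x_s$ has smoothness $r$, so the constant is then explicit.

## 4. Examples

### 4.1. Two correlated regressors

Let $d_1=2$, $\sigma=\omega=1$, and let $X$ be uniform and independent of $T$. Suppose $ET_1^2=ET_2^2=1$ and $ET_1T_2=\varrho$, with $0<|\varrho|<1$. Write $r=r_{11}$. Theorem 3 gives the following ratios of the minimax constant for $\alpha_{11}$ to the oracle constant $\Phi(1)$, for any $d_2$.

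| Condition on $\alpha_{21}$ | Ratio |
|---|---|
| $r_{21}>r$ | $1$ |
| $r_{21}=r$ and $Q_{21}<\varrho^2Q_{11}$ | strictly between $1$ and $(1-\varrho^2)^{-2r/(2r+1)}$ |
| $r_{21}=r$ and $Q_{21}\ge\varrho^2Q_{11}$, or $r_{21}<r$ | $(1-\varrho^2)^{-2r/(2r+1)}$ |

### 4.2. Regressors without moments

Let $T$ have independent Cauchy coordinates and be independent of $X$, and let the conditional error variance be at most one. Then (A4) and (A5) hold with $\sigma^2=1+|t|^2/M$ for every $M>0$. As $M\to\infty$, $E\{(e^\top T)^2/\sigma^2\}$ increases to infinity for each unit vector $e$, and does so uniformly by compactness. Hence $\Phi(V_{ll})\to0$. By Theorems 2 and 3, the risk of $\hat\alpha_{ls}$ is $o(n^{-2r_{ls}/(2r_{ls}+1)})$ *uniformly* over (2.1). The usual minimax rate is therefore beaten for such regressors.

## Appendix

### A.1. Assumptions and notations

The constants $c_1,\ldots,c_5$ are positive.

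(A1) *$X$ has a density $f$ on $[0,1]^{d_2}$ with $c_1\le f\le c_2$.*

(A2) *$E(\bar T\bar T^\top|X)\succeq c_3I$ a.s.*

(A3) *The process $(Y_i,X_i,T_i)$ is strictly stationary, and its strong mixing coefficient at lag $k\ge1$ is at most $c_4\rho^k$, where $0<\rho<1$.*

(A4) *Let $\mathcal F_i$ be generated by $(X_j,T_j)$, $j\le i$, and $Y_j$, $j<i$. Then $E(\xi_i|\mathcal F_i)=0$ and $E(\xi_i^2|\mathcal F_i)\le\sigma^2(X_i,T_i)$, where $\sigma$ is measurable and $0<\sigma^2(x,t)\le c_5(1+|t|^2)$.*

(A5) *$E_\mu\{|T|^2/\sigma^2(X,T)\}<\infty$.*

Assumptions (A1) and (A3) follow from (C1) and (C4) of Xue and Yang (2006). Their (C2)(i) bounds $E(TT^\top|X)$ below and $E(|T|^4|X)$ above, which gives (A2) by truncating $T$. The martingale property in (A4) is the one their variance calculation uses. Since $\sigma^2$ is only an upper bound, their (C2) and (C5) allow a constant $\sigma$ in (A4) and (A5).

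Bounds are uniform over the class in question. An event is *negligible* if its probability is $O(n^{-c})$ for every $c$. Let $\Pi$ project $\mathcal H$ orthogonally onto $\mathcal V$, and let $n_B$ be the size of $B\in\{B_1,B_2\}$. We use four standard facts.

(F1) A spline $g$ satisfies $\|g\|_\infty^2\le CN\|g\|^2$. Any $g$ with $g'\in L_2$ is within $CN^{-1}\|g'\|$ of a spline in $L_2$ (DeVore and Lorentz (1993)). As (2.1) bounds the first derivatives in $L_2$, $\|a-\Pi a\|\le C/N$.

(F2) Bounded variables $F,G$, measurable for two $\sigma$-fields with strong mixing coefficient $\beta$, satisfy $|\mathrm{Cov}(F,G)|\le4\beta\|F\|_\infty\|G\|_\infty$ (Bosq (1998)).

(F3) If Hilbert-valued martingale differences $d_i$ satisfy $|d_i|\le L$ and $\sum_i E_{i-1}|d_i|^2\le H^2$ a.s., then $P(|\sum_i d_i|\ge x)\le2\exp\{-x^2/(2H^2+2Lx)\}$. This follows from Theorem 3.4 of Pinelis (1994).

(F4) An $L$-Lipschitz function of a standard normal vector exceeds its mean by $x$ with probability at most $\exp\{-x^2/(2L^2)\}$ (Boucheron, Lugosi and Massart (2013), Theorem 5.6).

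In Section A.2 we divide $Y,T,\xi$ and $\sigma$ by $(1+|T|^2)^{1/2}$ and keep the same letters. The coefficient functions and $\mathcal I_s$ are unchanged, while $|T|\le1$ and $\sigma^2\le c_5$.

### A.2. Technical lemmas

**Lemma A.1.** *Let* $F_i=F(X_i,T_i)$ *take values in a Euclidean space of dimension at most* $n^2$. *Suppose* $|F_i|\le L\le n$ *and* $E|F_i|^2\le M^2$, *with* $M\ge1$. *Outside a negligible event,*

$$\Big|n_B^{-1}\sum_{i\in B}(F_i-EF_i)\Big|\le C\big(Mn_B^{-1/2}\log^2n+Ln_B^{-1}\log^4n\big).$$

**Proof.** Let $q=\lceil\log^2n\rceil$, and let $E_{i-q}$ condition on the observations up to time $i-q$. For bounded real $G=G(X_i,T_i)$, apply (F2) to $G$ and the sign of $E_{i-q}G-EG$. This gives $E|E_{i-q}G-EG|\le4c_4\rho^q\|G\|_\infty$. By Markov's inequality and a union bound, outside a negligible event,

$$|E_{i-q}F_i-EF_i|\le1/n\quad\text{and}\quad E_{i-q}|F_i|^2\le2M^2\qquad\text{for all } i\in B.$$

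Put $d_i=(F_i-E_{i-q}F_i)1\{E_{i-q}|F_i|^2\le2M^2\}$. Along each residue class modulo $q$, these are martingale differences bounded by $2L$, with $H^2=4M^2n_B/q$. Apply (F3) with $x=C(H\log n+L\log^2n)$ and add the $q$ bounds. ∎

For a fixed weight $w$, define $A$ on $\mathcal H$ by $\langle Ag,g'\rangle=E(wm_gm_{g'})$, and let $A_N$ be the restriction of $\Pi A$ to $\mathcal V$. By Lemma 1, both have spectrum in an interval $[c,C]$ with $c>0$. Put $g_y=A_N^{-1}\Pi y$ for $y\in\mathcal H$. In sums over $i$, $w$ and $m_g$ are evaluated at $(X_i,T_i)$.

**Lemma A.2.** *Let* $\tilde a$ *be the fit* (3.1) *with a fixed* $w$, *and let* $D=\tilde a-\Pi a$. *Then* $\|D\|\le n+C$ *and* $E\|D\|^2\le CN/n_B$. *There is an event* $\Omega$, *with* $E\{(1+\|\tilde a-a\|^2)1_{\Omega^c}\}=O(n^{-2})$, *on which*

$$\langle y,\tilde a-a\rangle=n_B^{-1}\sum_{i\in B}wm_{g_y}\xi_i+\langle y,b\rangle+\mathcal R(y),\qquad y\in\mathcal H. \tag{A.1}$$

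*Here* $E\|b\|^2\le CN^{-2}$ *and* $\sup_{\|y\|=1}E\mathcal R(y)^2=o(1/n_B)$. *For every nonrandom orthogonal projection* $P$ *of finite rank,*

$$E\|P(\tilde a-a)\|^2\le C\{\operatorname{rank}(P)/n_B+N^{-2}\}. \tag{A.2}$$

**Proof.** Define $\Psi_i\in\mathcal V$ by $\langle\Psi_i,g\rangle=m_g(X_i,T_i)$ for $g\in\mathcal V$. By (F1), $\|\Psi_i\|^2\le CN$. Set

$$\hat A=n_B^{-1}\sum_i w\Psi_i\otimes\Psi_i,\qquad Z=n_B^{-1}\sum_i w\Psi_i\xi_i,\qquad Z'=n_B^{-1}\sum_i w\Psi_im_{a-\Pi a},$$

and $\Delta=\hat A-A_N$. Apply Lemma A.1 in the Frobenius norm, with $L=M=CN$. It shows that $\Omega_0=\{\|\Delta\|\le c/2\}$ has negligible complement.

On $\Omega_0$ the minimizer in (3.1) is $\Pi a+\hat A^{-1}(Z+Z')$. By (A4), $E\|Z\|^2\le CN/n_B$. The Cauchy–Schwarz inequality gives $\|Z'\|^2\le\|\hat A\|n_B^{-1}\sum_i wm_{a-\Pi a}^2$, so $E(\|Z'\|^21_{\Omega_0})\le CN^{-2}$.

Let $\Omega$ be the part of $\Omega_0$ on which the minimizer has norm at most $n$. By Chebyshev's inequality, $P(\Omega_0\setminus\Omega)=O(n^{-2})$. The fit is zero on $\Omega_0\setminus\Omega$ and has norm at most $n$ everywhere. This proves the claims about $D$ and $\Omega^c$.

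On $\Omega$ one has $A_ND=Z+Z'-\Delta D$. Taking inner products with $g_y$ gives (A.1), with

$$b=1_\Omega(A_N^{-1}Z'+\Pi a-a),\qquad \mathcal R(y)=-1_\Omega\langle\Delta g_y,D\rangle.$$

For $\|y\|=1$, $\Delta g_y$ is a centered average of the vectors $w\Psi_im_{g_y}$. Their norms and second moments are both at most $CN$. By Lemma A.1, $\|\Delta g_y\|^2\le CNn_B^{-1}\log^4n$ outside a negligible event. Since $|\mathcal R(y)|\le Cn$ always,

$$E\mathcal R(y)^2\le CN^2n_B^{-2}\log^4n+O(n^{-2})=o(1/n_B).$$

The first term of (A.1) has variance at most $C/n_B$. Summing over an orthonormal basis of the range of $P$, with Bessel's inequality for $b$, gives (A.2). ∎

For fixed $s$, define

$$G(x)=f_s(x)E_\mu(wTT^\top|X_s=x),\qquad \Gamma(x)=f_s(x)E_\mu(w^2\sigma^2TT^\top|X_s=x),$$

and $\Sigma^w=G^{-1}\Gamma G^{-1}$. The functions $G$, $G^{-1}$ and $\Gamma$ are bounded.

**Lemma A.3.** *Fix* $w$, $K$ *and* $s$. *For a unit vector* $e$, *let* $y\in\mathcal H$ *have* $y_s=e\phi$ *and all other entries zero. If* $\nu_\phi\to\infty$ *and* $\nu_\phi=o(N)$ *then, uniformly in* $e$ *and over* $\mathcal C_n$,

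$$E(w^2\sigma^2m_{g_y}^2)=\int\phi^2e^\top\Sigma^we+o(1).$$

**Proof.** Let $g^*\in\mathcal H$ be given by $m_{g^*}(x,t)=t^\top G^{-1}(x_s)e\,\phi(x_s)$. This function is uniformly bounded, and $E_\mu(w^2\sigma^2m_{g^*}^2)$ is the integral in the statement. As $\delta_n\to0$, it suffices to prove $\|g_y-g^*\|\to0$. By linearity we may fix $e$. Since

$$A_N(g_y-\Pi g^*)=\Pi(y-Ag^*)+\Pi A(g^*-\Pi g^*),$$

we need only $\|g^*-\Pi g^*\|\to0$ and $\|Ag^*-y\|\to0$.

For the first, approximate $G^{-1}e1_J$ in $L_2$ by a fixed smooth function supported inside the cell $J$ of $\phi$. Its product with $\phi$ has derivative $O(\nu_\phi)=o(N)$, so (F1) applies. The approximation error can be made arbitrarily small because $|\phi|\le\sqrt{2K}$.

For the second, let $\|g\|=1$. By the Cauchy–Schwarz inequality and Lemma 1,

$$\langle Ag^*,g\rangle=E_\mu(wm_{g^*}m_g)+O(\delta_n^{1/2}).$$

The entry $g_s$ contributes exactly $\langle y,g\rangle$ to this expectation. The other entries contribute

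$$\int\Big\{g_0+\sum_{s'\ne s}g_{s'}(x_{s'})\Big\}^\top\Big\{\int F(x)\phi(x_s)\,dx_s\Big\}dx_{-s},$$

where $F(x)=f(x)E_\mu(wTT^\top|X=x)G^{-1}(x_s)e$ is fixed and bounded. By the Riemann–Lebesgue lemma and bounded convergence, the inner integral tends to zero in $L_2(dx_{-s})$. The display is therefore $o(1)$ uniformly in $g$. ∎

**Lemma A.4.** *Under* (A5), *for each* $s$ *and* $K$ *there is a* $k$ *such that* $\int_J\Sigma^{w_k}\preceq(1+1/K)\int_J\Sigma_s$ *for every cell* $J$.

**Proof.** Take $w=\min(\sigma^{-2},M)$ with $M\ge1/c_5$, so that $w\ge1/c_5$. As $M\to\infty$, both $G$ and $\Gamma$ increase to $\mathcal I_s$ a.e. Since $\Gamma\preceq G$, the matrices $\Sigma^w\preceq G^{-1}$ are uniformly bounded. Thus $\Sigma^w\to\Sigma_s$ in $L_1$.

For fixed $M$, $w$ is an $L_1(\mu)$ limit of weights $w_k$ that are uniformly bounded above and away from zero. Along such a sequence $G$, $\Gamma$ and $\Sigma^{w_k}$ converge in $L_1$ to their values at $w$. The lemma follows because the finitely many matrices $\int_J\Sigma_s$ are positive definite. ∎

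**Lemma A.5.** *Let* $z_s=a_s-P_{U_s}a_s$. *Then*

$$E\|\hat\alpha_s-\alpha_s+z_s\|^2+E|\hat\alpha_0-\alpha_0|^2\le n^{-1+o(1)}.$$

*If* $J$ *is dyadic of length at least* $1/\log n$, *and the coordinates of* $a^*$ *lie in* $U_s$, *then*

$$\int_Jz_s=0,\qquad \int_Jz_sz_s^\top\preceq\int_J(a_s-a^*)(a_s-a^*)^\top. \tag{A.3}$$

**Proof.** The space $U_s$ contains $1_J$. It is also invariant under multiplication by $1_J$, which therefore commutes with $P_{U_s}$. So $e^\top z_s1_J$ is the residual from projecting $e^\top a_s1_J$ onto $U_s$, for every vector $e$. This gives (A.3).

Next,

$$\hat\alpha_s-\alpha_s+z_s=P_{U_s}(\check a_s-a_s)-(\hat\kappa_s-\kappa_s).$$

Let $D=\check a-\Pi a$, and let $\zeta$ hold the coordinates of $D_{ls}$ in an orthonormal basis of the centered splines. Then $\|P_{U_s}D_{ls}\|^2=\operatorname{tr}(H\zeta\zeta^\top)$, where $0\preceq H\preceq I$ and $\operatorname{tr}H\le\dim U_s$. The matrix $H$ depends only on the block $B_1$, and $\zeta$ only on $B_2$. By (F2), and by (A.2) with rank one,

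$$E\|P_{U_s}D_{ls}\|^2\le\operatorname{tr}(EH)\|E\zeta\zeta^\top\|+CN^2n^2\rho^{n'}\le C(1/n'+N^{-2})\log^5n=n^{-1+o(1)}.$$

Also $\|a-\Pi a\|^2\le n^{-1+o(1)}$.

Finally, let $E'$ and $E^X$ integrate a function of $X_s$ against its empirical law on $B_2$ and its true law, respectively. Then

$$\hat\kappa_s-\kappa_s=E^X(\check a_s-a_s)+(E'-E^X)D_s+(E'-E^X)(\Pi a)_s.$$

The first term is a bounded linear functional of $\check a-a$, and so is $\check a_0-a_0$. Both are covered by (A.2). Apply Lemma A.1 to the vector of orthonormal splines, with $L=M=C\sqrt N$. Together with $E\|D\|^2\le CN/n'$, it bounds the second moment of the second term by $CN^2(n')^{-2}\log^4n$. Lemma A.1 with $M=C$ and $L=C\sqrt N$ bounds that of the third by $C(n')^{-1}\log^4n$. Negligible events do not affect these bounds, as all terms are polynomially bounded. ∎

### A.3. Proof of the upper bounds

Fix $s$ and $r$, and put $h=n^{-1/(2r+1)}$. Then $(nh)^{-1}=h^{2r}$ and $N^{-2}=o(h^{2r})$. Fix $0<\epsilon\le1$ and a power of two $K\ge\max_lr_{ls}$. Let $u_\phi=2K\nu_\phi h$. At most $u/h$ functions $\phi$ have $u_\phi\le u$.

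By Lemma 2, $a_s=\psi+\sum_\phi\theta_\phi\phi$ with $\theta_\phi\in R^{d_1}$ and

$$\sum_\phi(\pi u_\phi)^{2r_{ls}}\theta_{\phi l}^2\le h^{2r_{ls}}Q_{ls}. \tag{A.4}$$

Put $\tilde\theta^{(k)}_\phi=\int(\tilde a_s^{(k)}-\psi)\phi$ and $u_\tau=\min_{\phi\in\tau}u_\phi$. On a tile, $u_\phi\le(1+1/K)u_\tau$. Call the tile *low* if $u_\tau<\epsilon$, *high* if $u_\tau>1/\epsilon$, and *middle* otherwise. By (A.2),

$$E\sum_{\rm low}|\tilde\theta^{(1)}_\phi-\theta_\phi|^2\le C(\epsilon h^{2r}+N^{-2}), \tag{A.5}$$

with $C$ independent of $\epsilon$ and $K$.

**Proof of Theorem 1.** Take $r=r_{ls}$. For large $n$, the coordinates of $\psi+\sum_{\rm low}\tilde\theta^{(1)}_\phi\phi$ lie in $U_s$. Hence

$$E\|z_{ls}\|^2\le C(\epsilon h^{2r}+N^{-2})+\Big(\frac h{\pi\epsilon}\Big)^{2r}\sum_{u_\phi\ge\epsilon}(2\pi K\nu_\phi)^{2r}\theta_{\phi l}^2.$$

The last sum is at most $Q_{ls}$, so Lemma A.5 with $\epsilon=1$ gives the uniform bounds. For a single law the sum is a tail of a convergent series and tends to zero. Letting $n\to\infty$ and then $\epsilon\to0$ proves the last claim. ∎

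**Proof of the upper bound in Theorem 2(i).** Let $W_K$ equal $W_J$ on the cell $J$. Here $W_J$ is the value of $W$ at the left end of $J$, plus $\sup_{|x-x'|\le1/K}\|W(x)-W(x')\|$ times the coordinate projection onto $\{l:r_{ls}\ge r\}$. Then $W\preceq W_K$ and $W_K\to W$ uniformly. The rows of $W_K$ with $r_{ls}<r$ vanish. Let $\Sigma_K$ equal $\Sigma_J=K\int_J\Sigma_s$ on $J$, and take $k$ from Lemma A.4.

Let $\theta_\phi^\circ$ be $\theta_\phi$ with the coordinates having $r_{ls}>r$ set to zero. For a middle tile in the cell $J$, put

$$S_\tau=\frac n{|\tau|}\sum_{\phi\in\tau}\theta^\circ_\phi\theta_\phi^{\circ\top},\qquad \Lambda_\tau=S_\tau(S_\tau+\Sigma_J)^{-1}.$$

These matrices are nonrandom, and $\|I-\Lambda_\tau\|\le\|\Sigma_J\|\|\Sigma_J^{-1}\|$. For large $n$, the coordinates of

$$a^*=\psi+\sum_{\rm low}\tilde\theta^{(1)}_\phi\phi+\sum_{\tau\ \rm middle}\ \sum_{\phi\in\tau}\Lambda_\tau\tilde\theta^{(k)}_\phi\phi$$

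lie in $U_s$. By (A.3), $\|z_s\|_W^2\le\|a_s-a^*\|_{W_K}^2$. Since $W_K$ is constant on cells, the right side splits into a sum over $\phi$. By (A.4) and (A.5), the low and high tiles contribute at most $\{C\epsilon+o(1)\}h^{2r}$ in expectation, with $C$ independent of $\epsilon$, $K$ and $k$.

For the middle tiles, the event $\Omega^c$ of Lemma A.2 contributes $O(n^{-2})$. On $\Omega$,

$$\Lambda_\tau\tilde\theta^{(k)}_\phi-\theta_\phi=(\Lambda_\tau-I)\theta_\phi^\circ+\Lambda_\tau\eta_\phi+\eta'_\phi, \tag{A.6}$$

where $\eta_\phi$ is the vector of martingale terms in (A.1), and $E\eta_\phi=0$. The remainder $\eta'_\phi$ collects the contributions of $\theta_\phi-\theta^\circ_\phi$, $b$ and $\mathcal R$. By (A.4) and Lemma A.2,

$$\sum_{\rm middle}E|\eta'_\phi|^2=O(h^{2r+2})+O(N^{-2})+o\{(nh)^{-1}\}=o(h^{2r}).$$

On middle tiles $\nu_\phi\asymp1/h\le n^{1/3}$, and $n_{B_1}\sim n$. Lemmas A.3 and A.4, with $\sum_{\phi\in\tau}\phi^2=K|\tau|1_J$, give

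$$\sum_{\phi\in\tau}E\eta_\phi\eta_\phi^\top\preceq\{1+1/K+o(1)\}\frac{|\tau|}n\Sigma_J.$$

Drop the indicator of $\Omega$ and use (2.2). The first two terms of (A.6) then contribute at most

$$\{1+1/K+o(1)\}\sum_{\tau\ \rm middle}\frac{|\tau|}n\operatorname{tr}\{W_J(S_\tau:\Sigma_J)\}. \tag{A.7}$$

This is $O(h^{2r})$, so their cross product with the remainder is $o(h^{2r})$.

Attach to each middle tile the rectangle $J\times\bigcup_{\phi\in\tau}(u_\phi-2Kh,u_\phi]$, of area $h|\tau|$. These rectangles are disjoint and lie in $\{u\le2/\epsilon\}$. Let $S$ equal $S_\tau$ on each of them and zero elsewhere. By (A.4) and $nh^{2r+1}=1$, the function $(1+1/K)^{-2r}S$ is feasible. The sum in (A.7) is therefore

$$h^{2r}\iint\operatorname{tr}\{W_K(S:\Sigma_K)\}\le h^{2r}\Big\{(1+1/K)^{2r}\mathcal P_s(r,W)+\frac2\epsilon\int_0^1d_K(x)\,dx\Big\},$$

where

$$d_K(x)=\sup_{S\succeq0}\big|\operatorname{tr}[W_K(x)\{S:\Sigma_K(x)\}]-\operatorname{tr}[W(x)\{S:\Sigma_s(x)\}]\big|.$$

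The functions $d_K$ are uniformly bounded. If $(1-\delta)\Sigma\preceq\Sigma'\preceq(1+\delta)\Sigma$, monotonicity and homogeneity give $\|S:\Sigma'-S:\Sigma\|\le\delta\|\Sigma\|$ for all $S$. Since $\Sigma_K\to\Sigma_s$ a.e. by Lebesgue's differentiation theorem, $\int d_K\to0$.

Let $n\to\infty$, then $K\to\infty$, and then $\epsilon\to0$. This yields

$$\limsup_n h^{-2r}\sup_{\mathcal C_n}E\|z_s\|_W^2\le\mathcal P_s(r,W).$$

Lemma A.5 transfers the bound to $\hat\alpha_s$. ∎

**Proof of the upper bound in Theorem 2(ii).** By Lemma A.5, $m-\hat m$ differs from $\sum_st^\top z_s(x_s)$ by a function of mean square $L_2(\mu)$ norm $o(h^{2r})$. Moreover,

$$\Big\|\sum_st^\top z_s\Big\|^2_{L_2(\mu)}=\sum_s\|z_s\|_{M_s}^2+\sum_{s\ne s'}\iint z_s(x)^\top H_{ss'}(x,x')z_{s'}(x')\,dx\,dx'. \tag{A.8}$$

Here $H_{ss'}$ is the density of $(X_s,X_{s'})$ times $E_\mu(TT^\top|X_s,X_{s'})$, a fixed bounded function.

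By the first part of (A.3), we may subtract from $H_{ss'}$ its averages over the finest dyadic squares of side at least $1/\log n$. The difference tends to zero in $L_2$, so each cross term is $o(1)\|z_s\|\|z_{s'}\|$. Now use $E\|z_s\|^2=O(h^{2r})$ and the preceding proof with $W=M_s$. ∎

### A.4. Proof of the lower bounds

Let $(X_i,T_i)$ be independent with law $\mu$. Let $\xi_i=\sigma(X_i,T_i)\varepsilon_i$, with $\varepsilon_i$ standard normal and independent of each other and of the design. Fix $s$ and $\delta>0$, and retain $h$, $u_\phi$ and $W_K$ from Section A.3.

*Step 1: the prior.* Choose a feasible $S^0$ whose value in (2.4) exceeds $\mathcal P_s(r,W)-\delta$. For $\epsilon$ a small power of $1/2$, the same is true of

$$(1-\epsilon)S^0\,1\{\epsilon<u\le1/\epsilon,\ \|S^0\|\le1/\epsilon\}.$$

Let $S$ be the average of this function over the grid of squares of side $1/K$. Let $\mathcal I_K$ be the cell average of $\mathcal I_s$. By Lebesgue's differentiation theorem and bounded convergence, for large $K$ the function $S$ is feasible, the inequalities in (2.3) are strict, and

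$$\iint\operatorname{tr}\{W_K(S:\mathcal I_K^{-1})\}>\mathcal P_s(r,W)-\delta. \tag{A.9}$$

Enlarging $K$ if necessary, choose a smooth $0\le\chi\le1$ that vanishes near the cell endpoints and satisfies $\int\|\chi^2(x)W(x)-W_K(x)\|\,dx\le\epsilon^2\delta/d_1$.

Let $S_\phi=S(x,u_\phi)$ for $x$ in the cell of $\phi$. Draw independent $\theta_\phi\sim N(0,S_\phi/n)$, and put $\beta=\sum_\phi\theta_\phi\phi$. Take $m=t^\top(\chi\beta)(x_s)$, so that $\alpha_0=\int\chi\beta f_s$ and $\alpha_s=\chi\beta-\alpha_0$. Bessel's inequality gives $E|\alpha_0|^2=O(1/n)$. Also $\|\mathrm{Cov}\,\beta(x)\|\le\epsilon^{-2}h^{2r}$ for every $x$.

*Step 2: the prior concentrates on the class.* If $r_{ls}>r$, then $\beta_l=0$. Otherwise, all frequencies in $\beta_l$ are of order $1/h$. Leibniz's rule then gives $\|\alpha_{ls}^{(r_{ls})}\|\le\{1+O(h)\}\|\beta_l^{(r_{ls})}\|$, with derivatives of $\beta_l$ taken within cells. By a Riemann sum,

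$$E\|\beta_l^{(r_{ls})}\|^2=h^{2(r-r_{ls})}\Big\{\iint(\pi u)^{2r_{ls}}S_{ll}+o(1)\Big\}.$$

The limit is strictly below $Q_{ls}$. The last quantity in (2.1) has mean tending to zero.

The square roots of the quantities in (2.1) are $O(h^{1/2})$-Lipschitz functions of the underlying standard normal variables. By (F4), (2.1) fails with probability $O(e^{-c/h})$.

Project any estimator onto a fixed ball, in the seminorm of the loss, that contains all targets allowed by (2.1). This does not increase its loss on the class. After this projection, parameters outside the class contribute $o(h^{2r})$ to its Bayes risk, by the Cauchy–Schwarz inequality. So the minimax risk is at least the Bayes risk minus $o(h^{2r})$. Since $E|\alpha_0|^2=o(h^{2r})$, we may also replace the target $\alpha_s$ by $\chi\beta$.

*Step 3: the Bayes risk.* The posterior is Gaussian. Let $C(x)$ and $C_\phi$ be the posterior covariance matrices of $\beta(x)$ and $\theta_\phi$. As $C(x)\preceq\mathrm{Cov}\,\beta(x)$, the Bayes risk satisfies

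$$E\int\chi^2\operatorname{tr}(WC)\ge E\int\operatorname{tr}(W_KC)-\delta h^{2r}=\sum_\phi\operatorname{tr}(W_JEC_\phi)-\delta h^{2r}.$$

Revealing all the other coefficients can only decrease $C_\phi$. Hence

$$C_\phi\succeq\frac1nS_\phi^{1/2}\big(I+S_\phi^{1/2}\hat{\mathcal I}_\phi S_\phi^{1/2}\big)^{-1}S_\phi^{1/2},\qquad \hat{\mathcal I}_\phi=\frac1n\sum_{i=1}^n(\chi\phi)^2(X_{is})\frac{T_iT_i^\top}{\sigma^2(X_i,T_i)}.$$

This bound is convex and decreasing in $\hat{\mathcal I}_\phi$, because the matrix inverse is. The average of $E\hat{\mathcal I}_\phi$ over a sine and cosine pair is $K\int_J\chi^2\mathcal I_s$, which is dominated by the value of $\mathcal I_K$ on $J$. By Jensen's inequality, the Bayes risk is at least

$$\frac1n\sum_\phi\operatorname{tr}\{W_J(S_\phi:\mathcal I_K^{-1})\}-\delta h^{2r}.$$

The first term is $h^{2r}$ times a Riemann sum for (A.9). The normalized minimax risk therefore has lower limit at least $\mathcal P_s(r,W)-2\delta$. Letting $\delta\to0$ proves Theorem 2(i).

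*Step 4: the regression function.* Construct independent priors $\chi_s\beta_s$ with $W=M_s$, and let $m=\sum_st^\top(\chi_s\beta_s)(x_s)$. Step 2 still applies. The Bayes estimator is the posterior mean. Its loss is (A.8) with $z_s=\chi_s\beta_s^\circ$, where $\beta_s^\circ=\beta_s-E(\beta_s|\text{data})$.

Step 3 applies unchanged to each diagonal term. Each $\beta_s^\circ$ involves only $\phi$ with $\nu_\phi\ge c/h$, and $E\|\beta_s^\circ\|^2=O(h^{2r})$. By Bessel's inequality, the projection of the fixed kernel $\chi_s(x)H_{ss'}(x,x')\chi_{s'}(x')$ onto products of such functions tends to zero in $L_2$. So the cross terms have expectation $o(h^{2r})$, and Theorem 2(ii) follows. ∎

### A.5. Proof of Theorem 3

A feasible $S$ vanishes outside $R\times R$. By the first formula in (2.2), we may delete the other coordinates and replace $\Sigma_s$ by $V$. Write $\mathcal I=V^{-1}$.

For a bounded positive function $v$ and $\lambda>0$, put

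$$t(x,u)=\{1-\lambda(\pi u)^r\omega^{-1/2}\}_+,\qquad \varsigma=\frac{vt}{1-t},\qquad u_0=\frac1\pi\Big(\frac{\omega^{1/2}}\lambda\Big)^{1/r}.$$

Direct integration gives

$$\int t\,du=\frac{ru_0}{r+1},\qquad \int(\pi u)^{2r}\varsigma\,du=\frac{r\pi^{2r}vu_0^{2r+1}}{(r+1)(2r+1)}. \tag{A.10}$$

Choose $\lambda$ so that $\iint(\pi u)^{2r}\varsigma=Q_{ls}$. One has $\omega(1-t)^2\le\lambda^2(\pi u)^{2r}$, with equality where $t>0$. It follows that $\omega vt(1-t)=\lambda^2(\pi u)^{2r}\varsigma$. Together with (A.10), this yields

$$\Phi(v)=\iint\omega vt=\lambda^2Q_{ls}+\iint\omega vt^2. \tag{A.11}$$

*Lower bounds.* If $S=\varsigma\gamma\gamma^\top$ with $\gamma=\gamma(x)$ and $\gamma_l=1$, then

$$(S:V)_{ll}=\varsigma/(1+\varsigma\gamma^\top\mathcal I\gamma).$$

This equals $vt$ when $\gamma^\top\mathcal I\gamma=1/v$. Taking $v=1/\mathcal I_{ll}$ and $\gamma=e_l$ proves the left inequality.

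Suppose $\mathcal I_{lk}\ne0$ on a set of positive measure, for some $k\in R\setminus\{l\}$. Keep this $v$ and take

$$\gamma=e_l-\operatorname{sign}(\mathcal I_{lk})\min\big\{(Q_{ks}/Q_{ls})^{1/2},\,|\mathcal I_{lk}|/\mathcal I_{kk}\big\}e_k.$$

Then $S$ is feasible and $\gamma^\top\mathcal I\gamma\le\mathcal I_{ll}$, strictly on that set. So the left inequality is strict.

From now on let $v=V_{ll}$ and $\gamma=Ve_l/v$, so that $\gamma^\top\mathcal I\gamma=1/v$. By (A.10), $\int(\pi u)^{2r}\varsigma\,du$ is proportional to $\omega^{1+1/(2r)}v$. Thus (3.3) says exactly that $\iint(\pi u)^{2r}\varsigma\gamma_k^2\le Q_{ks}$. If it holds for all $k\ne l$ with $r_{ks}=r$, then $\varsigma\gamma\gamma^\top$ is feasible and $\mathcal P_s\ge\Phi(V_{ll})$.

*Upper bounds.* By (2.2), for every vector $y$,

$$(S:V)_{ll}\le y^\top Sy+(e_l-y)^\top V(e_l-y). \tag{A.12}$$

Take $y=(1-t)e_l$, multiply by $\omega$ and integrate. By (A.11), $\mathcal P_s\le\Phi(V_{ll})$. This proves the right inequality and sufficiency in (ii). It also proves sufficiency in (i), since the condition there implies $V_{ll}=1/\mathcal I_{ll}$.

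Finally, suppose (3.3) fails for $k$. For large $M$, the function $g=\gamma_k1\{|\gamma_k|\le M\}$ satisfies $\iint(\pi u)^{2r}\varsigma g^2>Q_{ks}$. For small $\delta>0$, use (A.12) with

$$y=(1-t)\{(1-\delta g^2)^{1/2}e_l+\delta ge_k\}$$

on the bounded set $\{t>0\}$, and with $y=e_l$ elsewhere. The Cauchy–Schwarz inequality gives

$$\omega y^\top Sy\le\lambda^2(\pi u)^{2r}(S_{ll}+\delta S_{kk}).$$

Since $gV_{lk}=vg^2$, we have, uniformly on $\{t>0\}$,

$$(e_l-y)^\top V(e_l-y)=vt^2-\delta vt(1-t)g^2+O(\delta^2).$$

The left side is zero elsewhere. Integrating and taking the supremum over feasible $S$,

$$\mathcal P_s\le\Phi(V_{ll})+\delta\lambda^2\Big\{Q_{ks}-\iint(\pi u)^{2r}\varsigma g^2\Big\}+O(\delta^2).$$

This is below $\Phi(V_{ll})$ for small $\delta$, which proves necessity in (ii). ∎
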